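# Truss Topology Optimization with Uniform Contact Forces and a Prescribed Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the gap between a truss and a rigid obstacle may be designed, the stiffest truss with a uniform contact force distribution is found by linear programming. This work asks how much stiffness is lost when the gap is prescribed, so that the truss alone must produce the uniformity. One load case and small displacements are considered.

On a given ground structure, it is NP-complete to decide whether a zero gap admits uniform contact forces, and also whether it does so without loss. If nodes may be added, the loss is governed by the rotations of the bars. Let these be at most $R$ times the working strain of the optimal truss. Under nondegeneracy assumptions, the relative loss is then at most of order $1/R$, for every gap of zero volume.

This order cannot be improved. For two families of plane problems, a laterally guided footing on a flat foundation and a centrally loaded radial bearing, we determine the exact limit of $R$ times the least loss over all plane trusses. For the footing, and for bearings spanning at most a right angle, it is an earth mover's distance between the prescribed gap and the optimal ones.

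**Key Words.** Unilateral contact, truss topology design, uniform contact forces, Michell structures, parallel redrawing, NP-completeness.

## 1. Introduction

A structure resting on an obstacle can be given evenly distributed contact forces in two ways: by changing the obstacle or by changing the structure. The first way is well understood for trusses. Klarbring, Petersson, and Rönnqvist (Ref. 1) combined the ground structure approach (Ref. 2) with the gap optimization of Ref. 3. They showed that, when both bar volumes and gaps are design variables, the stiffest truss with uniform contact forces is obtained from a linear programming (LP) problem.

The resulting obstacle has to be shaped on the scale of the elastic displacements, and it is tuned to one magnitude of the load. In contrast, a truss that has uniform contact forces at zero gap keeps them when the load is scaled. It is therefore natural to ask what is lost by giving up the gap as a design variable.

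For a prescribed gap and no uniformity requirement, stiffness maximization has convex formulations; see Kočvara, Zibulevsky, and Zowe (Ref. 4) and Kanno (Ref. 5). Control of the contact forces through structural design has been treated by nonlinear programming in Refs. 6–8. Closest to our constructions are the networks that support only one loading, due to Camar-Eddine and Seppecher (Ref. 9) and, for cables, to Bouchitté, Mattei, Milton, and Seppecher (Ref. 10). The idea that additional nodes can dictate a force distribution is taken from these works. Our concern is what this costs when the motion of the bars is limited. We know of no earlier sharp estimate of that cost.

The results are as follows:

- (i) on a given plane ground structure, it is NP-hard to distinguish the case where a zero gap costs nothing from the case where it makes uniformity impossible (Theorem 3.1);
- (ii) with added nodes and bar rotations bounded by $R$, the loss is at most $O(1/R)$, provided Assumptions (A1), (A2) below hold and the optimal truss does not lie on a line (Theorem 4.1);
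- (iii) for the plane footings and bearings of Section 5, the least loss is $\kappa/R+o(1/R)$, with $\kappa$ given explicitly (Theorem 5.1).

Item (iii) is the main result. Its lower bound holds regardless of the number and positions of the nodes. It combines two classical tools: the virtual displacement fields of Michell (Ref. 11), and parallel redrawing, in which displacements are turned through a right angle (see Whiteley, Ref. 12). The matching upper bound uses two counter-rotating wheels of the type found in Ref. 11.

## 2. State Problem and Loss of Stiffness

Let bar $i$ run from node $a$ to node $b$, with length $l_i$, unit direction $\tau_i$, volume $t_i$, and force $s_i$, positive in tension. It is called active if $t_i>0$. For a nodal vector field $w$, its strain is
$$\varepsilon_i(w)=\tau_i\cdot(w_b-w_a)/l_i ,$$
and its rotation $\omega_i(w)$ is the component of $(w_b-w_a)/l_i$ normal to $\tau_i$. In the plane, $y^\perp$ denotes $y$ turned counterclockwise through a right angle, and $\omega_i$ is measured along $\tau_i^\perp$.

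As in Ref. 1, some displacement components may be prescribed to be zero, and there are $r$ directions of frictionless contact. The state problem is
$$s_il_i=Et_i\varepsilon_i(u),\qquad B^Ts=f+C^Tp,$$
$$Cu\le g,\qquad p\le0,\qquad p^T(Cu-g)=0 .$$
Here, $E$ is the Young modulus, $Bu$ is the vector of elongations, $Cu$ that of normal contact displacements, $f$ the load, $p$ the contact force, and $g$ the gap. If $F_j$ is the total external force at node $j$, reactions included, then
$$\sum_jF_j\cdot w_j=\sum_is_il_i\varepsilon_i(w),\quad\text{for every nodal field } w. \tag{1}$$

Throughout, $\sum_kg_k=0$, and $W=C^T(1,\dots,1)^T$. A pair $(t,u)$ is a **uniform design for $g$** if $t\ge0$, $\sum_it_i=V$, and all contact forces equal some $-\Lambda<0$; that is,
$$s_il_i=Et_i\varepsilon_i(u),\qquad B^Ts=f-\Lambda W,\qquad Cu=g. \tag{2}$$
Put $L=\sum_i|s_i|l_i$. The limit design problem of Ref. 1 is, up to a factor,
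$$\text{(LP)}\qquad M=\min\{L \mid B^Ts=f-\Lambda W,\ \Lambda\ge0\}.$$

The following assumptions are in force:

- (A1) $f^T$ and the rows of $C$ are linearly independent;
- (A2) problem (LP) has a solution with $\Lambda>0$.

For given $t$ and $g$, the bar forces are unique by convexity of the potential energy. By (A1), so are the contact forces.

When $g$ is free, the least compliance $(1/2)f^Tu$ is $M^2/(2EV)$; see Corollary 6.1 of Ref. 1. The active bars then have the strains $\pm M/(EV)$. We take this working strain as the unit for strains and rotations, and scale $u$ and $g$ accordingly. This amounts to setting $EV=M$. The **loss** of a uniform design is its relative excess compliance,
$$\delta=f^Tu/M-1 .$$

**Lemma 2.1.** Every uniform design satisfies
$$\delta=2(L-M)/M+V^{-1}\sum_it_i\big(|\varepsilon_i(u)|-1\big)^2 . \tag{3}$$

**Proof.** Since $W^Tu=\sum_k g_k=0$, Eq. (2) gives
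$$f^Tu=(M/V)\sum_it_i\varepsilon_i^2,\qquad L=(M/V)\sum_it_i|\varepsilon_i| .$$
Now expand the square in (3). □

Thus, on the given ground structure, $\delta=0$ exactly when $s$ solves (LP) and all active bars have the strains $\pm1$.

## 3. Fixed Ground Structure

In this section, an instance consists of plane nodes with rational coordinates, a list of potential bars, a list of fixed displacement coordinates, vertical contact directions, and a rational load, such that (A1) and (A2) hold.

**Theorem 3.1.** Both of the following questions are NP-complete:

- (Q1) Is there a uniform design for $g=0$?
- (Q2) Is there a uniform design for $g=0$ with $\delta=0$?

Moreover, it is NP-hard to distinguish instances where the answer to (Q2) is yes from those where the answer to (Q1) is no. This holds even if all loads are vertical and all contact nodes lie on a horizontal line.

**Proof.**

(Membership in NP) The answer to (Q1) is yes if and only if there are $s$, $u$, and $\Lambda>0$ such that $B^Ts=f-\Lambda W$, $Cu=0$, and $s_i\varepsilon_i(u)>0$ whenever $s_i\neq0$. Indeed, $t$ is then recovered from (2), and the volume is adjusted by scaling $u$. For (Q2), one requires in addition $L=M$ and $\varepsilon_i(u)=\operatorname{sign}s_i$ whenever $s_i\ne0$. Once the signs of the $s_i$ are guessed, both are rational linear systems in $s_i/l_i$, $u$, and $\Lambda$.

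(Construction) Satisfiability is NP-complete for formulas in which each clause contains only positive or only negative literals (Ref. 13). Take such a formula, with $r_+\ge1$ positive and $r_-\ge1$ negative clauses, and let $r=r_++r_-$.

Place a contact node for each clause at height 0, supported from below. Place a node for each variable at height 1, and two nodes $S,T$ at height 2. The abscissas are distinct and lie in $[0,1/4]$. Link each variable to $S$, to $T$, and to the clauses containing it. A link consists of two bars meeting at a private node of intermediate height. All horizontal displacements are prescribed to be zero.

For a bar of vertical extent $h$ and horizontal extent $\sigma h$, put $c=h(1+\sigma^2)$. If the bar transmits a vertical force $\phi$, then $|s|l=c|\phi|$. If $z$ denotes downward displacement, then $|\varepsilon|=|z_a-z_b|/c$. By the elastic law, downward force can pass only from the end with larger $z$ to the end with smaller $z$.

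We arrange that the two values of $c$ in every link add up to 2. Let $\Delta$ be the horizontal offset of the link. For $\sigma_1\in[1,2]$, put
$$\sigma_2=\frac{1-\sigma_1\Delta}{\sigma_1-\Delta},\qquad h_1=\frac{\sigma_2+\Delta}{\sigma_1+\sigma_2},\qquad h_2=\frac{\sigma_1-\Delta}{\sigma_1+\sigma_2}.$$
These numbers are positive, and they satisfy
$$h_1+h_2=1,\qquad \sigma_1h_1-\sigma_2h_2=\Delta,\qquad \sigma_1^2h_1+\sigma_2^2h_2=1,$$
as required. We also ask that the line of neither bar contain a third node already placed. Each such node excludes at most two values of $\sigma_1$, so a suitable rational value is found in polynomial time.

Apply the downward loads $r_+$ at $S$, $-r_-$ at $T$, and 2 at each negative clause. Vertical equilibrium gives $\Lambda=1$. Hence, downward force forms a flow in which $S$ supplies $r_+$, each negative clause supplies 1, each positive clause absorbs 1, and $T$ absorbs $r_-$. The links at the clauses carry at least $r$ in total, and so do the links at $S$ and $T$. Therefore $L\ge4r$. Equality holds if each positive clause is routed from $S$, and each negative clause to $T$, through any one of its variables. Thus, $M=4r$, and (A1), (A2) hold.

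(Equivalence) Suppose that a uniform design for $g=0$ exists. Then $z=0$ at all clauses. A positive clause receives flow, so one of its variables has $z>0$. A negative clause emits flow, so one of its variables has $z<0$. Declaring a variable true when $z>0$ satisfies the formula.

Conversely, given a satisfying assignment, route each clause through a variable that satisfies it. Put $z=4,2,0,-2,-4$ at $S$, the true variables, the clauses, the false variables, and $T$, respectively. Interpolate along each link in proportion to $c$. Every loaded bar then has the strain $\operatorname{sign}s_i$, and $L=M$. Hence, $\delta=0$. □

**Remark 3.1.** Reference 1 gives a compliance formulation and a saddle-point formulation, and proves that they yield the same bar volumes. They need not yield the same gaps. By Theorems 5.1 and 6.2 there, a saddle point has $|\varepsilon_i(u)|\le1$ in all potential bars. In the instances above, this gives $z_S-z_T\le4$, whereas zero loss at $g=0$ requires $z_S-z_T=8$. For a satisfiable formula, the zero gap is therefore optimal in the compliance formulation only.

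## 4. Extended Ground Structures

An **extension** of the ground structure is obtained by adding finitely many free, unloaded nodes at new positions, together with any bars. Bars may cross or overlap without being joined. The quantities $f,C,E,V,M$ are those of the original problem, and Lemma 2.1 remains valid. Define
$$\delta_R(g)=\inf\{\delta \mid (t,u)\text{ is a uniform design for } g \text{ on some extension},\ |\omega_i(u)|\le R \text{ if } t_i>0\}.$$

We first show that it suffices to construct approximately fully stressed states.

**Lemma 4.1.** Let $c_1\ge0$ and $c_2>0$. Suppose that, for each small $h>0$, we have an extension, forces with $B^Ts=f-\Lambda W$, $\Lambda>0$, and a displacement $u$ such that
$$Cu=g,\qquad f^Tu=M,\qquad L\le M+c_1h+o(h).$$
Suppose also that, uniformly over the bars with $s_i\ne0$,
$$1/l_i=O(1),\qquad \varepsilon_i(u)=\operatorname{sign}s_i+O(h),\qquad |\omega_i(u)|\le c_2/h+O(1).$$
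Then, $\limsup_{R\to\infty}R\,\delta_R(g)\le2c_1c_2/M$.

**Proof.** By (A1), there is a displacement $u'$ with $Cu'=0$ and $f^Tu'=M$; let it vanish at the added nodes. Fix $K>2c_1/M$ and put $\tilde u=u+Khu'$. Its strains $\tilde\varepsilon_i$ and its rotations satisfy the same estimates as those of $u$. Let $t_i=s_il_i/(E\tilde\varepsilon_i)>0$ if $s_i\ne0$, and $t_i=0$ otherwise. Then, (2) holds, and
$$E\sum_it_i+f^T\tilde u=\sum_{s_i\neq0}|s_i|l_i\big(|\tilde\varepsilon_i|^{-1}+|\tilde\varepsilon_i|\big)=2L+O(h^2).$$
Since $f^T\tilde u=M(1+Kh)$, we obtain for small $h$
$$E\sum_it_i\le M+(2c_1-KM)h+o(h)<EV .$$
Put the unused volume into an isolated bar at rest. The result is a uniform design with loss $Kh$. Finally, take $h=c_2/(R-R_0)$ with a sufficiently large constant $R_0$. □

**Theorem 4.1.** Consider a plane or spatial problem satisfying (A1). Suppose that (LP) has a solution with $\Lambda>0$ whose $m_0$ loaded bars do not all lie on one line. Then, for every $g$ with $\sum_k g_k=0$, there is a constant $K$ such that
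$$\delta_R(g)\le K/R,\quad\text{for all large }R .$$
The bound is achieved with at most $5m_0$ added nodes.

**Proof.** Keep the loaded bars only. By (A1), choose $u$ with $Cu=g$ and $f^Tu=M$. Define the surplus of bar $i$ as
$$D_i=s_il_i\big(\varepsilon_i(u)-\operatorname{sign}s_i\big).$$
Then, $\sum_iD_i=f^Tu-M=0$.

(Pairing) Call two bars neighbors if they are not collinear. This graph is connected; choose a spanning tree. On its edges, there are numbers $D_{ij}=-D_{ji}$ with $\sum_jD_{ij}=D_i$. Cut bar $i$ into consecutive pieces, one for each of its neighbors $j$ in the tree, and choose the displacements of the cut points so that these pieces have the surpluses $D_{ij}$. The pieces now form noncollinear pairs with opposite surpluses. We treat each pair separately.

(Forces) Let one piece run from the point $a$ to the point $b$, with direction $\tau$, force $s$, and surplus $D$. Primes refer to its partner, so $D'=-D$. Choose interior points $c,c'$ of the two pieces, distinct from each other and from all other chosen points and nodes, such that $e=(c'-c)/|c'-c|$ is parallel to neither piece. Put
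$$\lambda_1=|c-a|,\qquad\lambda_2=|b-c|,\qquad\beta=\frac{2\lambda_1\lambda_2}{s(\lambda_1+\lambda_2)},$$
and introduce four nodes,
$$c_\pm=c\pm h\beta e,\qquad c'_\pm=c'\mp h\beta'e .$$
Replace the first piece by the bars $ac_\pm$, with force per length $s/(2\lambda_1)$, and the bars $c_\pm b$, with force per length $s/(2\lambda_2)$. Do likewise for the partner. The forces on $a,b,a',b'$ are unchanged. The new bars exert the force $\mp he$ on $c_\pm$ and $\pm he$ on $c'_\pm$. Two bars $c_\pm c'_\pm$ with forces $\pm h$ restore equilibrium. Altogether, $L=M+O(h)$.

(Displacements) Choose $n\perp\tau$ and $n'\perp\tau'$ with $n\cdot e=n'\cdot e=1$, and put
$$u(c_\pm)=z_\pm\mp\frac{D}{2h}\,n,\qquad u(c'_\pm)=z'_\pm\mp\frac{D}{2h}\,n',$$
with $z_\pm,z'_\pm$ independent of $h$. Up to $O(h)$, the elongations of $ac_\pm$ and $c_\pm b$ are
$$\tau\cdot(z_\pm-u_a)-\frac{\beta D}{2\lambda_1},\qquad \tau\cdot(u_b-z_\pm)-\frac{\beta D}{2\lambda_2}.$$
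Their sum is
$$\tau\cdot(u_b-u_a)-D/s=(\lambda_1+\lambda_2)\operatorname{sign}s.$$
Hence, $\tau\cdot z_\pm$ can be chosen so that both strains are $\operatorname{sign}s+O(h)$. The same holds for the partner, since $-\beta'D=\beta'D'$.

The elongation of $c_\pm c'_\pm$ is $e\cdot(z'_\pm-z_\pm)$. We make it equal to $\pm|c'-c|$ by adding a multiple of $n$ to $z_\pm$. All rotations are $O(1/h)$, and Lemma 4.1 applies. Counting the isolated bar, $(m_0-2)+4(m_0-1)+2$ nodes have been added. □

## 5. Two Plane Problems

Added nodes may by themselves improve on a coarse ground structure. To isolate the cost of the gap, we now consider problems whose optimal truss cannot be improved in this way.

A node at the origin, called the hub, is joined by one bar to each of the contact nodes
$$x_k=\rho_k\nu_k,\qquad \rho_k>0,\qquad k=1,\dots,r,\qquad r\ge2 .$$
The unit vectors $\nu_k$ have polar angles $\theta_1<\dots<\theta_r<\theta_{r+1}:=\theta_1+2\pi$. Put $\gamma_k=\theta_{k+1}-\theta_k$; other indices are read cyclically. The contact conditions are $n_k\cdot u_k\le g_k$, and the load $f=\sum_kn_k$ acts at the hub. There are two cases.

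- **(S1) Footing.** All $n_k$ equal the downward unit vector $n$, from which the angles are measured. We assume $|\theta_k|\le\pi/4$ and $\rho_k\cos\theta_k=H$, so the contact nodes lie on a horizontal line. The horizontal displacements of the hub and of the contact nodes are prescribed to be zero. Put $q_k=1/\cos\theta_k$.
- **(S2) Bearing.** Here $n_k=\nu_k$, $f\ne0$, and no displacements are prescribed. Put $q_k=1$.

In both cases, overall equilibrium gives $\Lambda=1$ on every extension. On the original ground structure, the bar forces are $-q_k$. Thus, $M=\sum_kq_k\rho_k$, and (A1), (A2) hold.

Let $d$ be an admissible displacement of the hub with $f\cdot d=M$. Define the **mismatch** $\mu\in\mathbb R^r$ by
$$\mu_k=g_k+q_k\rho_k-n_k\cdot d .$$
Then, $\sum_k\mu_k=0$. If $u_k$ is admissible and $n_k\cdot u_k=g_k$, then
$$\nu_k\cdot(u_k-d)=-\rho_k+\mu_k/q_k . \tag{4}$$
Let $\mathcal M(g)$ be the set of all mismatches; in case (S1), it has one element. By (4), $g$ is an optimal gap of the original problem if and only if $0\in\mathcal M(g)$. For the footing, the optimal gap is the concave parabola $g_k=M/r-\rho_k^2/H$.

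For $\alpha\in\mathbb R^r$, write $\Delta\alpha_k=\alpha_{k+1}-\alpha_k$. For a real number $y$, write $y^\pm=\max\{\pm y,0\}$. Define
$$\mathcal A=\{\alpha \mid -(\gamma_k-\pi)^+\le\Delta\alpha_k\le\gamma_k,\ k=1,\dots,r\}$$
and, for $b\in\mathbb R^r$ with zero sum,
$$N(b)=\max_{\alpha\in\mathcal A}\alpha\cdot b .$$

**Theorem 5.1.** For every $g$ with $\sum_k g_k=0$,
$$\lim_{R\to\infty}R\,\delta_R(g)=\kappa(g),$$
where extensions are taken in the plane, and
$$\kappa(g)=\frac2M\sum_{k=1}^{r-1}\big(2\gamma_k-\tan\theta_{k+1}+\tan\theta_k\big)\,|\mu_1+\dots+\mu_k|,\quad\text{in case (S1)}, \tag{5}$$
$$\kappa(g)=\frac2M\min_{\mu\in\mathcal M(g)}\big[N(\mu)+N(-\mu)\big],\quad\text{in case (S2)}. \tag{6}$$

The minimum in (6) is attained, since a nonnegative piecewise linear function is minimized over a line or a point. The theorem is proved in Sections 6 and 7.

**Corollary 5.1.**

- (i) In case (S1), $\kappa(g)>0$ unless $g$ is the optimal gap. In particular, $\kappa(0)>0$ if $r\ge3$.
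- (ii) In case (S2), number the nodes so that $\gamma_r$ is the largest angle, and let $\Theta=\theta_r-\theta_1$. If $\Theta\ge\pi$, then $\kappa\equiv0$. If $\Theta<\pi$, then $\kappa(g)>0$ unless $g$ is an optimal gap. If $\Theta\le\pi/2$, then
$$\kappa(g)=\frac2M\min_{\mu\in\mathcal M(g)}\sum_{k=1}^{r-1}\gamma_k\,|\mu_1+\dots+\mu_k| . \tag{7}$$

**Proof.** We have $1<1/\cos^2\theta<2$ for $0<|\theta|<\pi/4$. Hence, in case (S1),
$$\gamma_k<\tan\theta_{k+1}-\tan\theta_k<2\gamma_k,\qquad k<r, \tag{8}$$
and the weights in (5) are positive. Also, three points on a line cannot have equal distances from the hub. This gives (i).

If $\Theta\ge\pi$, then $\mathcal A$ contains only constant vectors. If $\Theta<\pi$, the choice $\Delta\alpha_k=\lambda\gamma_k$, $k<r$, with small $\lambda>0$, is an interior point of $\mathcal A$. Hence, $N(\mu)+N(-\mu)>0$ for $\mu\ne0$. If $\Theta\le\pi/2$, the constraint with $k=r$ follows from the others, and summation by parts gives (7). □

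The sums in (5) and (7) are earth mover's distances. Each is the least cost of moving the positive part of $\mu$ onto its negative part along the row of contact nodes, with the displayed weights as distances between neighbors.

## 6. Lower Bound

A **Michell field** is a Lipschitz map $v:\mathbb R^2\to\mathbb R^2$ such that
$$|(v(y)-v(x))\cdot(y-x)|\le|y-x|^2,\quad\text{for all }x,y.$$
By (1), the work of the external forces on such a field is at most $L$. The next lemma, valid for any plane truss, brings rotations into this inequality.

**Lemma 6.1.** Let a plane truss with nodes $x_j$ be in equilibrium with the external forces $F_j$. Let $w$ be a nodal field with $|\omega_i(w)|\le R$ whenever $s_i\neq0$, and let $v_+,v_-$ be Michell fields with Lipschitz constant $K$. Then,
$$\frac12\sum_\pm\sum_jF_j\cdot v_\pm\big(x_j\pm w_j^\perp/R\big)\le L+\frac KR\sum_i|s_i|l_i|\varepsilon_i(w)| . \tag{9}$$

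**Proof.** Fix a sign, and put $y_j=x_j\pm w_j^\perp/R$. For a loaded bar from node $a$ to node $b$,
$$y_b-y_a=l(1\mp\omega/R)\,\tau\pm(l\varepsilon/R)\,\tau^\perp ,\qquad 1\mp\omega/R\ge0.$$
Use the Michell inequality for the step along $\tau$ and the Lipschitz bound for the step along $\tau^\perp$. This gives
$$|\tau\cdot(v_\pm(y_b)-v_\pm(y_a))|\le l(1\mp\omega/R)+Kl|\varepsilon|/R .$$
Apply (1) to the nodal field $v_\pm(y_j)$ and average over the two signs. The terms containing $\omega$ cancel. □

**Lemma 6.2.** For each $\alpha\in\mathcal A$ with $|\alpha_1|\le1$, there is a Michell field $v_\alpha$ such that
$$v_\alpha(0)=0,\qquad v_\alpha(x_k)=-x_k+2\alpha_kx_k^\perp, \tag{10}$$
$$-\nu_k\cdot v_\alpha(y)\ge\nu_k\cdot y+2\alpha_k\,\nu_k^\perp\cdot y,\quad\text{for all }y\in\mathbb R^2. \tag{11}$$
Its Lipschitz constant is bounded by an absolute constant $K_0$.

**Proof.** Put $v_\alpha(x)=-x+2\psi(x)$, where
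$$\psi(x)=\phi(\theta)\,x+\chi(\theta)\,x^\perp$$
and $\theta$ is the polar angle of $x$. In the polar frame, the symmetric gradient of $\psi$ is
$$\begin{bmatrix}\phi&\phi'/2\\ \phi'/2&\phi+\chi'\end{bmatrix}. \tag{12}$$
On $[\theta_k,\theta_{k+1}]$, start from $\chi(\theta_k)=\alpha_k$. If $\Delta\alpha_k\ge0$, take $\phi=0$ and $\chi'=\Delta\alpha_k/\gamma_k$. Otherwise, $\gamma_k>\pi$ and $\lambda=-\Delta\alpha_k/(\gamma_k-\pi)$ lies in $(0,1]$. In that case, take
$$\sigma=\sin\min\{\theta-\theta_k,\ \pi/2,\ \theta_{k+1}-\theta\},\qquad \phi=\lambda\sigma^2,\qquad\chi'=\lambda(\sigma'^2-\sigma^2).$$
Then, $\int\chi'=-\lambda(\gamma_k-\pi)=\Delta\alpha_k$, and (12) has the eigenvalues $0$ and $\lambda(\sigma^2+\sigma'^2)=\lambda$.

Thus, $\phi$ and $\chi$ are continuous and periodic, they and their derivatives are bounded by absolute constants, and the eigenvalues of (12) lie in $[0,1]$. Integration along segments gives
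$$0\le(\psi(y)-\psi(x))\cdot(y-x)\le|y-x|^2 ,$$
so $v_\alpha$ is a Michell field satisfying (10).

For $y=\xi\nu_k+\eta\nu_k^\perp$, the left inequality shows that $\nu_k\cdot\psi(y)=\phi\xi-\chi\eta$ is nondecreasing in $\xi$. Its limit as $\xi\to\infty$ is $-\alpha_k\eta$, because $\phi=O((\theta-\theta_k)^2)$. Hence, $\nu_k\cdot\psi(y)\le-\alpha_k\eta$, which is (11). □

Define $\alpha^0_k=(1/2)\tan\theta_k$ in case (S1), and $\alpha^0=0$ in case (S2). In case (S1), $\alpha^0$ is an interior point of $\mathcal A$, by (8) and
$$0<\alpha^0_r-\alpha^0_1\le1<\pi/2\le\gamma_r-\pi.$$
In both cases, $v^0=v_{\alpha^0}$ satisfies $v^0(x_k)=-q_k\rho_kn_k$. The total external force $F_k$ at contact node $k$ has $n_k\cdot F_k=-1$, and so
$$\sum_kF_k\cdot v^0(x_k)=M . \tag{13}$$
Consequently, $L\ge M$ on every extension, and both terms in (3) are nonnegative. In particular, the original truss, with an optimal gap, is optimal among all plane trusses.

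**Proof of the Lower Bound in Theorem 5.1.** Take a uniform design for $g$ on any extension, with rotations at most $R$ and small loss $\delta$. The constants implied by $O(\cdot)$ below do not depend on the design or on $R$.

Let $u_0$ be the displacement of the hub, and put $w_j=u_j-u_0-v^0(x_j)$ at all nodes. This field vanishes at the hub, and its rotations on the active bars are at most $R'=R+K_0$. By the Cauchy–Schwarz inequality, (3), and (13),
$$\sum_i|s_i|l_i\,|\varepsilon_i(u)-\operatorname{sign}s_i|\le M\sqrt{(1+\delta)\delta},$$
$$\sum_i|s_i|l_i\,|\operatorname{sign}s_i-\varepsilon_i(v^0)|=L-M\le M\delta/2 .$$
For $\alpha,\alpha'$ as in Lemma 6.2, apply Lemma 6.1 with $v_+=v_\alpha$ and $v_-=v_{\alpha'}$. We obtain
$$I:=\frac12\sum_\pm\sum_kF_k\cdot v_\pm\big(x_k\pm w_k^\perp/R'\big)\le M+M\delta/2+O(\sqrt\delta)/R' . \tag{14}$$
Let $\mu$ be the mismatch belonging to $d=u_0-\delta Mf/|f|^2$. By (4),
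$$\nu_k\cdot w_k=\mu_k/q_k+O(\delta). \tag{15}$$
Note also that the two points $x_k\pm w_k^\perp/R'$ have $\nu_k$-components with mean $\rho_k$, and $\nu_k^\perp$-components $\pm\nu_k\cdot w_k/R'$.

(Case S2) Here, $F_k=-\nu_k$. Let $\alpha$ and $\alpha'$ attain $N(\mu)$ and $N(-\mu)$, shifted so that their first entries vanish. By (11) and (15),
$$I\ge M+\sum_k(\alpha_k-\alpha'_k)\,\nu_k\cdot w_k/R'=M+\big[N(\mu)+N(-\mu)+O(\delta)\big]/R' .$$

(Case S1) Write $F_k=-\tilde q_k\nu_k+T_k\nu_k^\perp$. For every $\alpha$ in a fixed neighborhood of $\alpha^0$, (10) and (13) give
$$M+2\sum_k(\alpha_k-\alpha^0_k)\rho_kT_k=\sum_kF_k\cdot v_\alpha(x_k)\le L\le M+M\delta/2 .$$
Hence, $T_k=O(\delta)$. From $n\cdot F_k=-1$, it follows that $\tilde q_k=q_k+O(\delta)>0$. Moreover, $w_k=O(1)$, because $u_k=g_kn$ and $u_0=(1+\delta)Mn/r$.

Put $J_k=-(\mu_1+\dots+\mu_k)$, and define $\beta$ by
$$\beta_1=0,\qquad\Delta\beta_k=(\gamma_k-\Delta\alpha^0_k)\operatorname{sign}J_k,\qquad k<r .$$
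Take $\alpha=\alpha^0+\beta$ and $\alpha'=\alpha^0-\beta$. By (8), their increments lie in $[0,\gamma_k]$ for $k<r$. These increments add up to at most $\pi/2\le\gamma_r-\pi$, so $\alpha,\alpha'\in\mathcal A$.

Use (11) for the radial part of $F_k$. For the tangential part, use (10) and the Lipschitz bound. This gives
$$I\ge\sum_k\rho_k(\tilde q_k+2\alpha^0_kT_k)+\Big[2\sum_k\beta_k\tilde q_k\,\nu_k\cdot w_k+O(\delta)\Big]/R'=M+\big[2\beta\cdot\mu+O(\delta)\big]/R' ,$$
by (13) and (15). Summation by parts yields
$$2\beta\cdot\mu=2\sum_{k<r}J_k\Delta\beta_k=M\kappa(g)/2.$$

In both cases, comparison with (14) shows that
$$(R+K_0)\,\delta\ge\kappa(g)-O(\sqrt\delta).$$
Along any sequence of designs with $R\to\infty$ and $R\delta$ bounded, we have $\delta\to0$. Therefore, $\liminf R\,\delta_R(g)\ge\kappa(g)$. □

## 7. Upper Bound

We bend each of the $r$ bars slightly at two points, and hold the bends by two light wheels around the hub. All moments are taken about the hub and are positive counterclockwise.

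A **wheel** on the points $P_1,\dots,P_r$ consists of rims and spokes. The rim in sector $k$, if present, is a polygon from $P_k$ to $P_{k+1}$ along which the polar angle strictly increases. Each interior vertex of a rim is joined to the hub by a spoke.

**Lemma 7.1.** Let $b\in\mathbb R^r$ have zero sum, let $a,\eta>0$, and let $P_k=a\nu_k+O(h)$. There is a wheel on these points, with interior vertices independent of $h$ and with at least one sector free of rim, carrying forces of size $O(h)$ such that:

- (i) the interior vertices are in equilibrium;
- (ii) the rim forces on $P_k$ have the moment $-hb_k$;
- (iii) the sum of $s_il_i$ over the bars in tension is at most $h(N(b)+\eta)+O(h^2)$.

**Proof.** If $J_{k-1}-J_k=b_k$ for all $k$, then $\alpha\cdot b=\sum_kJ_k\Delta\alpha_k$. By LP duality,
$$N(b)=\min\Big\{\sum_k\big[\gamma_kJ_k^++(\gamma_k-\pi)^+J_k^-\big]\ \Big|\ J_{k-1}-J_k=b_k\Big\}. \tag{16}$$
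The feasible vectors $J$ differ by constants, and the minimum is attained at a breakpoint. Hence, some minimizer has a zero entry.

Put a rim in each sector where $J_k\neq0$. Give each of its sides the force $hJ_k$ divided by the distance of the line of that side from the hub. At an interior vertex, the moments of the two sides cancel, so their resultant is radial and is carried by the spoke. The moment on $P_k$ is $h(J_k-J_{k-1})$. This proves (i) and (ii).

In (iii), we may replace $P_k$ by $a\nu_k$, with an error $O(h^2)$. There are three cases.

If $J_k>0$, inscribe $j$ equal sides in the arc of radius $a$. The spokes are compressed, and the rim contributes $2jhJ_k\tan(\gamma_k/2j)$. This tends to $hJ_k\gamma_k$ as $j\to\infty$.

If $J_k<0$ and $\gamma_k<\pi$, use a single chord. It is compressed and contributes nothing.

If $J_k<0$ and $\gamma_k\ge\pi$, let all sides be tangent to a circle of small radius $a'$ about the hub. The rim is compressed. At a vertex with turning angle $\zeta$, the spoke has the tension $2h|J_k|\sin(\zeta/2)/a'$ and the length $a'/\cos(\zeta/2)$. It contributes $2h|J_k|\tan(\zeta/2)$. The turning angles add up to $\gamma_k-2\arccos(a'/a)$. For small $a'$ and small turning angles, the total is arbitrarily close to $h|J_k|(\gamma_k-\pi)$.

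Comparison with (16) gives (iii). □

**Proof of the Upper Bound in Theorem 5.1.** Let $\mu$ be the mismatch in (5), or a minimizer in (6), and let $d$ be a corresponding hub displacement. We first split $\mu=b-b'$, where $b$ and $b'$ have zero sum.

In case (S2), take $b=-b'=\mu/2$. In case (S1), put $J_k=-(\mu_1+\dots+\mu_k)$ and take
$$b_k=J_{k-1}^+-J_k^+,\qquad b'_k=J_{k-1}^--J_k^- .$$
By (16), we then have $N(b)-\alpha^0\cdot b\le\sum_{k<r}(\gamma_k-\Delta\alpha^0_k)J_k^+$, and similarly for $b'$ with $J_k^-$. Thus, in both cases,
$$N(b)+N(b')-\alpha^0\cdot(b+b')\le M\kappa(g)/4 . \tag{17}$$
Fix $\eta>0$ and radii $0<a_2<a_1\le(1/2)\min_k\rho_k$.

(Forces) Let $F_k$ be the force at $x_k$ that has $n_k\cdot F_k=-1$ and the moment $h(b_k+b'_k)$. Then, $F_k=-q_k\nu_k+O(h)$. In case (S2), $F_k=-\nu_k$ exactly. In case (S1), its horizontal component is supplied by the support.

Let $P_k$ be the point on the line of action of $F_k$ with $\nu_k\cdot P_k=a_1$. A compressed bar $x_kP_k$ transmits $F_k$ to this point. Attach to the points $P_k$ the wheel of Lemma 7.1 for $b$. The resultant at $P_k$ is then $-q_k\nu_k+O(h)$, with the moment $hb'_k$.

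Let $Q_k$ be the point on the line of action of this resultant with $\nu_k\cdot Q_k=a_2$, and insert a compressed bar $P_kQ_k$. Attach to the points $Q_k$ the wheel for $b'$. The resultant at $Q_k$ has zero moment, and is carried to the hub by a third compressed bar. Should two nodes coincide, a slight move of an interior rim vertex separates them.

The bars exert the total force $\sum_kF_k$ on the hub, and this balances $f$ in the free directions. Hence, the truss is in equilibrium with $\Lambda=1$.

(Cost) Let $L_t$ be the sum of $s_il_i$ over the bars in tension, all of which belong to the wheels. Equation (1) with $w_j=x_j$ gives Maxwell's identity,
$$L=2L_t-\sum_kF_k\cdot x_k.$$
By (10) and (13),
$$-\sum_kF_k\cdot x_k=M-2h\,\alpha^0\cdot(b+b').$$
Lemma 7.1 and (17) now yield
$$L\le M+h\big(M\kappa(g)/2+4\eta\big)+O(h^2). \tag{18}$$

(Displacements) Give the hub the displacement $d$ and the contact nodes the displacements $u_k=g_kn_k$. Then, $Cu=g$ and $f^Tu=M$. Let the wheels turn in opposite directions:
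$$u(x)=d+z(x)+x^\perp/h,\quad\text{on the wheel through the }Q_k,$$
$$u(x)=d+z(x)-x^\perp/h,\quad\text{on the wheel through the }P_k .$$
The terms $\pm x^\perp/h$ elongate only the bars $P_kQ_k$ and $x_kP_k$. If such a bar has the outward direction $\tau$ and transmits the moment $hc$ toward the hub, then
$$\tau\cdot x^\perp=-hc/q_k+O(h^2)$$
at each of its points. Up to $O(h)$, the turning terms therefore contribute the elongations
$$2b'_k/q_k\ \text{ to }P_kQ_k,\qquad -(b_k+b'_k)/q_k\ \text{ to }x_kP_k. \tag{19}$$

We choose $z$ so that all bars, except the bars $x_kP_k$, have exactly the strain $\operatorname{sign}s_i$. Visit the nodes of the wheel through the $Q_k$ counterclockwise, starting after a sector without rim. Then do the same for the other wheel. When a node is reached, it is joined to the hub or to earlier nodes by one nearly radial bar and at most one rim side. These two directions are transversal, uniformly in $h$. So $z$ can be determined node by node, and $z=O(1)$ by (19).

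It remains to check the bars $x_kP_k$. Add the elongations of the three bars leading from the hub to $x_k$. By (4), the bounded parts of the displacements contribute
$$\nu_k\cdot(u_k-d)+O(h)=-\rho_k+\mu_k/q_k+O(h).$$
The terms (19) contribute $(b'_k-b_k)/q_k=-\mu_k/q_k$. The total is $-\rho_k+O(h)$. Since the two inner bars have the strain $-1$, the bar $x_kP_k$ has the strain $-1+O(h)$.

(Rotations) Up to $O(1)$, the magnitudes of the rotations are
$$\frac{a_1}{(\rho_k-a_1)h}\ \text{ for }x_kP_k,\qquad\frac{a_1+a_2}{(a_1-a_2)h}\ \text{ for }P_kQ_k,\qquad\frac1h\ \text{ for all other bars}.$$
The second is the largest. By Lemma 4.1 and (18),
$$\limsup_{R\to\infty}R\,\delta_R(g)\le\big(\kappa(g)+8\eta/M\big)\,\frac{a_1+a_2}{a_1-a_2}.$$
Letting $\eta$ and $a_2$ tend to zero completes the proof. □

## 8. Example and Remarks

Consider the footing (S1) with $r$ equally spaced contact nodes spanning a width $2H$, and let the foundation be left flat, $g=0$.

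On the original ground structure, the strain of bar $k$ is inversely proportional to $q_k\rho_k$. Its volume must then be proportional to $(q_k\rho_k)^2$, and
$$\delta=r\sum_k(q_k\rho_k)^2/M^2-1\to1/20,\quad\text{as } r\to\infty .$$
With added nodes, the least loss for each $r$ is $\kappa(0)/R+o(1/R)$. Formula (5) is a Riemann sum, and
$$\lim_{r\to\infty}\kappa(0)=\frac14\int_{-1}^1|y^3-y|\,\frac{1-y^2}{1+y^2}\,dy=\log2-\frac58\approx0.068 .$$

**Remark 8.1.** The function $\delta_R(g)$ is nonincreasing in $R$. Hence, whenever $\kappa(g)>0$, every plane truss with uniform contact forces for the gap $g$ has a strictly positive loss, although the infimum of the losses is zero. The stiffness obtained by shaping the obstacle can then be approached only with unbounded rotations.

**Remark 8.2.** All statements concern the geometrically linear model of Ref. 1. The trusses constructed here may contain mechanisms, and their stability has not been examined. For general problems, including the bridges computed in Ref. 1, the only rate proved here is the upper bound of Theorem 4.1. Theorem 5.1 shows that its order is the best possible in general, not that it is attained in every problem.
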